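\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathbb K^\varepsilon}
\newcommand{\Od}{\mathcal O_d}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}

\title{From One Gaussian Test Vector to Smoothed Complexity\\
in Continuous Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Cortild and Cartis showed that, after a random Wishart perturbation, standard optimization methods solve degenerate problems at the rates known for non-degenerate ones, in expectation and independently of the dimension. Their results rest on moment bounds for the extreme eigenvalues of a Wishart matrix. We obtain the bounds for both eigenvalues from one three-line lemma, which evaluates a quadratic form at an independent Gaussian vector. The proof uses no eigenvalue density, net, concentration inequality or tail estimate. We then derive all ten of their smoothed complexity guarantees, under the same hypotheses, from one moment of one scalar random variable.
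\end{abstract}

\section{Introduction}

The number of iterations $\K(f)$ that a method needs to minimize $f$ to accuracy $\varepsilon$ is often controlled by a condition number, and such control is lost when $f$ has flat directions. \emph{Smoothed analysis} \citep{ST04} asks instead for the expected cost on a random perturbation of the input. Following work of \citet{MT16} on Conjugate Gradient, \citet{CC26} add to $f$ a quadratic whose Hessian is a multiple of a Wishart matrix $W$, and bound the expected cost of several first- and second-order methods.

The probabilistic core of their paper is its Theorem~2.1: each positive moment of $\lmax(W)$ and each negative moment of $\lmin(W)$ stays bounded as the dimension grows. The negative moments are the delicate part, since a bound that holds with high probability says nothing about integrability. We recall three existing approaches to them.

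\paragraph{Eigenvalue Densities.}
\citet[Appendix~B]{CC26} start from the joint density of the eigenvalues. They bound the lower tail of $\lmin(W)$ by a ratio of normalizing constants, integrate the tail, and apply Stirling's bounds. This route goes back to \citet{Ede88} and \citet{CD05}. For $\lmax(W)$ they quote a Gaussian concentration bound and integrate a second tail.

\paragraph{Nets.}
\citet[Theorem~2.2]{SKS26} use the inverse chi-square law of $v^TW^{-1}v$ for fixed $v$. They take a union bound over a net of the sphere, estimate the inverse chi-square tail, and split the moment integral at a suitable threshold. They also treat $\lmax(W)$ separately, by concentration.

\paragraph{Random Directions.}
The work closest to ours is \citet[Proposition~3.1]{BC10}, which builds on \citet{SST06} and also covers noncentred matrices. It tests the pseudoinverse on an independent random unit vector, a device used earlier by \citet{Dix83} to estimate extreme eigenvalues. A spherical cap estimate, a small-ball estimate, an optimized choice of cap and Stirling's bounds then give a tail bound, from which moments follow by integration. The largest eigenvalue again needs its own argument.

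\subsection{Contribution and Motivation}

We keep the random test vector, but compute a single moment whose order is proportional to the dimension. Replacing a maximum over the sphere by a moment of such an order is an idea of \citet{Bar02}, which \citet{Ble06} used to bound the average supremum of a polynomial. Neither ingredient is therefore new. Our contribution is to observe that together they make all the tail estimates above unnecessary.

\begin{itemize}
\item Section~\ref{sec:rmt} proves Theorem~2.1 of \citet{CC26} from rotation invariance and the moments of a chi-square variable. The same lemma handles both ends of the spectrum.
\item Section~\ref{sec:results} proves the ten smoothed complexity theorems in Sections~3.1--3.10 of that paper. In each case the cost is bounded by a deterministic expression times a power of one random variable $Z$. This replaces their separate expansions into mixed moments and their estimates of expected logarithms.
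\end{itemize}

We quote the textbook deterministic rates of Nesterov's method and of Conjugate Gradient. The other deterministic rates are proved in Appendix~\ref{app:proofs} by standard arguments. No result of \citet{CC26} and no bound on random matrices is assumed.

\paragraph{Motivation.}
Cortild and Cartis turn to the eigenvalue density because the net argument gives poor constants. The shorter proof does not force this trade-off. Appendix~\ref{app:constants}, which the main results do not use, shows that our lemma gives dimension-free constants smaller than theirs.

\paragraph{Notation.}
We write $\chi^2_\nu$ for a chi-square variable with $\nu$ degrees of freedom, and $\Od$ hides a factor depending only on $d$. We set $\Phi(t)=\log_2(1+\log_2(1+t))$. The functions $\Phi$ and $\log(1+\cdot)$ are increasing, concave and zero at the origin, so
\begin{equation}\label{eq:concave}
\Phi(ct)\le c\,\Phi(t)\quad\text{and}\quad \log(1+ct)\le c\log(1+t)\qquad\text{for } c\ge1,\ t\ge0.
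\end{equation}

\section{Random Matrix Theory Preliminaries}\label{sec:rmt}

Throughout, $G$ is an $n\times m$ matrix of independent standard normal entries, $n/m\le d<1$, and $W=\frac1mGG^T$. The matrix $W$ is almost surely positive definite, with extreme eigenvalues $s_{\max}(G)^2/m$ and $s_{\min}(G)^2/m$.

\begin{theorem}[Moment Bounds of Singular Values]\label{thm:moments}
Let $R=9/(1-d)$. For every $0<q\le m-n-1$,
\[
\E\bigl[s_{\max}(G)^qm^{-q/2}\bigr]\le R^q
\quad\text{and}\quad
\E\bigl[s_{\min}(G)^{-q}m^{q/2}\bigr]\le R^q.
\]
\end{theorem}

Since $m-n\ge(1-d)m$, every fixed $q>0$ is covered once $m$ is large. This is the assertion of \citet[Theorem~2.1]{CC26}. The proof compares the largest eigenvalue of a matrix with one of its entries.

\begin{lemma}[Gaussian Test Vector]\label{lem:test}
Let $A$ be a random positive semidefinite $n\times n$ matrix such that $QAQ^T$ has the law of $A$ for every orthogonal $Q$. Then, for every $p>0$,
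\[
\E\bigl[\lmax(A)^p\bigr]\;\E\bigl[(\chi^2_1)^p\bigr]\le \E\bigl[A_{11}^p\bigr]\;\E\bigl[(\chi^2_n)^p\bigr].
\]
\end{lemma}

\begin{proof}
Let $z\sim N(0,I_n)$ be independent of $A$, and let $u$ be a unit eigenvector for $\lmax(A)$. Then
\[
\lmax(A)\,(u^Tz)^2\le z^TAz.
\]
Given $A$, the factor $(u^Tz)^2$ has law $\chi^2_1$. Given $z$, the right side has the law of $\|z\|^2A_{11}$. Take $p$-th moments of both sides.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
As $QG$ has the law of $G$, the lemma applies to $W$ and to $W^{-1}$. Their first entries satisfy
\begin{equation}\label{eq:entries}
W_{11}\sim \chi^2_m/m\quad\text{and}\quad (W^{-1})_{11}\sim m/\chi^2_{m-n+1}.
\end{equation}
The first law is immediate. For the second, Cramer's rule writes $m/(W^{-1})_{11}$ as a ratio of Gram determinants, equal to the squared distance from the first row of $G$ to the span of the other rows. That span is independent of the first row and almost surely has codimension $m-n+1$.

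Take $p=\lfloor (m-n)/2\rfloor$. Since $m-n\ge2$, we have $p\ge(m-n)/3\ge(1-d)m/3$. With $P_\nu=\nu(\nu+2)\cdots(\nu+2p-2)$, the chi-square moments are
\[
\E\bigl[(\chi_\nu^2)^p\bigr]=P_\nu,\qquad
\E\bigl[(\chi_\nu^2)^{-p}\bigr]=1/P_{\nu-2p}\quad(\nu>2p).
\]
From $n+2p\le m$ and $3e<9$ we get
\[
P_n\le m^p,\qquad P_m\le(2m)^p,\qquad P_{m-n+1-2p}\ge P_1\ge p!\ge(p/e)^p\ge(m/R)^p.
\]
Lemma~\ref{lem:test} now gives
\[
\E\bigl[\lmax(W)^p\bigr]\le\frac{P_n}{P_1}\cdot\frac{P_m}{m^p}\le(2R)^p\le R^{2p},
\qquad
\E\bigl[\lmin(W)^{-p}\bigr]\le\frac{P_n}{P_1}\cdot\frac{m^p}{P_{m-n+1-2p}}\le R^{2p}.
\]
Since $q/2\le p$, Jensen's inequality finishes the proof.
\end{proof}

\noindent\textbf{Discussion.}
The choice of $p$ is what removes the dimension. For $p=1$, the lemma only says that the largest eigenvalue is at most the trace in expectation, which loses a factor $n$. In general it loses $(P_n/P_1)^{1/p}$ in the $L^p$ norm, and this is bounded once $p$ is proportional to $m$. The gap $m-n\ge(1-d)m$ ensures that $(W^{-1})_{11}$ has finite moments of such an order.

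\section{Smoothed Analysis Results}\label{sec:results}

We use the model of \citet{CC26}. Fix $\sigma>0$, a starting point $x_0$ and a centre $\tilde x$. For a differentiable function $f\colon\R^n\to\R$ that is bounded below, let
\[
f_W(x)=f(x)+\frac{\sigma^2}{2}(x-\tilde x)^TW(x-\tilde x).
\]
The smoothed complexity of a method over a class of functions is the supremum of $\E[\K(f_W)]$ over the class. Our bounds depend on $f$ only through the parameters of its class, so they bound this supremum. We assume $m-n\ge21$, which holds for all large $n$.

Two kinds of objective are treated together, distinguished by an index $\rho$:
\begin{itemize}
\item $\rho=0$: $f$ is \emph{convex};
\item $\rho=1$: $f$ is $L$-smooth and \emph{radially monotone}, meaning that $f(\tilde x)=\inf f$ and $(x-\tilde x)^T\nabla f(x)\ge0$ for all $x$.
\end{itemize}
Depending on the method, the class also specifies a Lipschitz constant $L$ for the gradient, a Lipschitz constant $L_H$ for the Hessian, a bound $\bar\gamma$ on a residual Jacobian, or bounds $f(x_0)-\inf f\le\Delta$ and $\|x_0-\tilde x\|\le D$. A formula containing one of these parameters is used only when the class provides it. The perturbation leaves $L_H$ unchanged, and the other parameters of $f_W$ are
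\begin{align*}
\mu_\sigma&=\sigma^2\lmin(W), & L_\sigma&=L+\sigma^2\lmax(W),\\
\bar\gamma_\sigma^2&=\bar\gamma^2+\sigma^2\lmax(W), & \Delta_\sigma&=\Delta+\tfrac12\sigma^2D^2\lmax(W).
\end{align*}
Here $f_W(x_0)-\inf f_W\le\Delta_\sigma$ because $f_W\ge f$. As in \citet{CC26}, the methods are run on $f_W$ with these values.

We call $h$ \emph{$\eta$-gradient dominated} if $\|\nabla h(x)\|^2\ge2\eta(h(x)-\inf h)$ for all $x$. If $\rho=0$, then $f_W$ is $\mu_\sigma$-strongly convex, so it has this property with $\eta_\sigma=\mu_\sigma$. If $\rho=1$, it has the property with $\eta_\sigma=\mu_\sigma^2/L_\sigma$, by the following argument of \citet[Section~3.2]{CC26}. The point $\tilde x$ minimizes $f_W$, and $(x-\tilde x)^T\nabla f_W(x)\ge\mu_\sigma\|x-\tilde x\|^2$. Hence
\[
f_W(x)-\inf f_W\le\frac{L_\sigma}{2}\|x-\tilde x\|^2\le\frac{L_\sigma}{2\mu_\sigma^2}\|\nabla f_W(x)\|^2.
\]

We now separate the randomness from the parameters. Define the deterministic quantities
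\[
\kappa=1+\sigma^{-2}L,\qquad \kappa_J=1+\sigma^{-2}\bar\gamma^2,\qquad
T=L_H^2(\sigma^{-6}\Delta+\sigma^{-4}D^2),\qquad S=\frac{\sigma^6}{L_H^2\varepsilon},
\]
and the random variables
\[
X=\max\{1,\lmax(W)\},\qquad Y=\max\{1,\lmin(W)^{-1}\},\qquad Z=XY\ge1.
\]

\begin{lemma}[Reduction to One Random Variable]\label{lem:Z}
We have $\E[Z^5]\le1+R^{20}$ and, almost surely,
\[
\frac{L_\sigma}{\mu_\sigma}\le Z\kappa,\qquad
\frac{\bar\gamma_\sigma^2}{\mu_\sigma}\le Z\kappa_J,\qquad
\frac{L_H^2\Delta_\sigma}{\mu_\sigma^3}\le Z^3T,\qquad
\frac{\mu_\sigma^3}{L_H^2\varepsilon}\le Z^3S,\qquad
1\le\frac{\mu_\sigma}{\eta_\sigma}\le(Z\kappa)^\rho.
\]
\end{lemma}

\begin{proof}
Theorem~\ref{thm:moments} with $q=20$ gives $\E[Z^5]\le\frac12\E[X^{10}+Y^{10}]\le1+R^{20}$. The other claims follow from $\sigma^2/Y\le\mu_\sigma\le\sigma^2X$, $\mu_\sigma\le L_\sigma\le\sigma^2X\kappa$, $\bar\gamma_\sigma^2\le\sigma^2X\kappa_J$ and $\Delta_\sigma\le X(\Delta+\sigma^2D^2)$.
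\end{proof}

Consequently $\E[Z^j]=\Od(1)$ for $0\le j\le5$. Each proof below ends by taking expectations with this bound.

For a method applied to $h$, write $\delta_k=h(x_k)-\inf h$ and $g_k=\nabla h(x_k)$. In Sections~\ref{sec:gd} and~\ref{sec:acc}, $\varepsilon\in(0,1)$ and $\K(h)$ is the least $k$ with $\delta_k\le\varepsilon\delta_0$. In Section~\ref{sec:cnm}, $\varepsilon>0$ and $\K(h)$ is the least $k$ with $\delta_k\le\varepsilon$. These are the conventions of \citet{CC26}.

\subsection{Gradient Descent and Gauss--Newton Methods}\label{sec:gd}

These methods are instances of the iteration
\begin{equation}\label{eq:descent}
x_{k+1}=x_k+\alpha_ks_k,\qquad B_ks_k=-g_k,\qquad aI\preceq B_k\preceq bI,
\end{equation}
with $a>0$. The \emph{fixed step} is $\alpha_k=a/L$. The \emph{Armijo step}, for $\beta,\tau\in(0,1)$, is the largest $\alpha\in\{1,\tau,\tau^2,\dots\}$ such that
\begin{equation}\label{eq:armijo}
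h(x_k+\alpha s_k)\le h(x_k)+\beta\alpha\,g_k^Ts_k.
\end{equation}
Only outer iterations are counted.

Gradient Descent (GD) uses $B_k=I$, $a=b=1$ and the fixed step. Gauss--Newton applies to $f=\frac12\|r\|^2$, where the Jacobian $J$ of $r$ satisfies $J^TJ\preceq\bar\gamma^2I$. Appending $\sigma W^{1/2}(x-\tilde x)$ to $r$ gives a residual for $f_W$, for which
\[
B_k=J(x_k)^TJ(x_k)+\sigma^2W,\qquad a=\mu_\sigma,\qquad b=\bar\gamma_\sigma^2.
\]
We write GN and GNA for its fixed-step and Armijo versions. The following deterministic bound is proved in Appendix~\ref{app:descent}.

\begin{theorem}[Worst-Case Complexity of Descent Methods]\label{thm:wc-descent}
Let $h$ be $L$-smooth and $\eta$-gradient dominated. Put $\theta=1$ for the fixed step. For the Armijo step, assume $a\le L$ and put $\theta=2\beta(1-\beta)\tau$. Then \eqref{eq:descent} satisfies
\[
\delta_k\le\exp\Bigl(-\frac{\theta\eta a}{Lb}\,k\Bigr)\delta_0,
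\quad\text{and hence}\quad
\K(h)\le1+\frac{Lb}{\theta\eta a}\log\frac1\varepsilon.
\]
\end{theorem}

\begin{theorem}[Smoothed Complexity of GD, GN and GNA]\label{thm:sa-descent}
Let $f$ be $L$-smooth, and convex $(\rho=0)$ or radially monotone $(\rho=1)$. Then
\[
\E\bigl[\K_{\rm GD}(f_W)\bigr]\le1+\Od\Bigl((1+\sigma^{-2}L)^{1+\rho}\log\frac1\varepsilon\Bigr).
\]
If moreover $f=\frac12\|r\|^2$ with $J^TJ\preceq\bar\gamma^2I$ everywhere, then
\[
\E\bigl[\K_{\rm GN}(f_W)\bigr]\le1+\Od\Bigl((1+\sigma^{-2}L)^{1+\rho}(1+\sigma^{-2}\bar\gamma^2)\log\frac1\varepsilon\Bigr),
\]
and the same bound holds for GNA with $\mathcal O_{d,\beta,\tau}$ in place of $\Od$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:wc-descent} to $f_W$, noting for GNA that $\mu_\sigma\le L_\sigma$. By Lemma~\ref{lem:Z}, $L_\sigma/\eta_\sigma\le(Z\kappa)^{1+\rho}$. The ratio $b/a$ is $1$ for GD and at most $Z\kappa_J$ for GN and GNA. Take expectations.
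\end{proof}

\noindent\textbf{Discussion.}
This contains the five smoothed bounds in Sections~3.1, 3.2, 3.8, 3.9 and~3.10 of \citet{CC26}.

\subsection{Nesterov Accelerated Gradient Descent and Conjugate Gradient}\label{sec:acc}

For a $\mu$-strongly convex and $L$-smooth $h$, Nesterov's method (NAG) sets $y_0=x_0$ and
\[
x_{k+1}=y_k-\frac1L\nabla h(y_k),\qquad
y_{k+1}=x_{k+1}+\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}(x_{k+1}-x_k).
\]
For quadratic $h$, CG denotes the Conjugate Gradient method for the linear system $\nabla h(x)=0$. We quote their rates from \citet[Section~2.2]{Nes18} and \citet[Theorem~38.5]{TB97}.

\begin{theorem}[Worst-Case Complexity of NAG and CG]\label{thm:wc-acc}
Let $h$ be $\mu$-strongly convex and $L$-smooth, and let $t=\sqrt{\mu/L}$. Then NAG satisfies $\delta_k\le2(1-t)^k\delta_0$. If $h$ is quadratic, CG satisfies $\delta_k\le4\bigl(\frac{1-t}{1+t}\bigr)^{2k}\delta_0\le4(1-t)^k\delta_0$.
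\end{theorem}

\begin{theorem}[Smoothed Complexity of NAG and CG]\label{thm:sa-acc}
Let $f$ be convex and $L$-smooth, and for CG also quadratic. With $c=2$ for NAG and $c=4$ for CG,
\[
\E\bigl[\K(f_W)\bigr]\le1+\Od\Bigl(\bigl(1+\sigma^{-1}\sqrt L\bigr)\log\frac c\varepsilon\Bigr).
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:wc-acc} and Lemma~\ref{lem:Z} give $\K(f_W)\le1+\sqrt{Z\kappa}\,\log(c/\varepsilon)$, and $\sqrt\kappa\le1+\sigma^{-1}\sqrt L$. Take expectations.
\end{proof}

\noindent\textbf{Discussion.}
These are the smoothed bounds in Sections~3.3 and~3.4 of \citet{CC26}.

\subsection{Cubic Regularized Newton and Hybrid Methods}\label{sec:cnm}

For $h$ with $L_H$-Lipschitz Hessian, the Cubic Regularized Newton Method (CNM) sets $x_{k+1}=x_k+s_k$, where $s_k$ is a global minimizer of
\[
\psi_k(s)=g_k^Ts+\frac12s^T\nabla^2h(x_k)s+\frac{L_H}{6}\|s\|^3.
\]
If $h$ is also $\mu$-strongly convex and $L$-smooth, the hybrid method (Hyb) of \citet{CC26} takes GD steps until $\|g_k\|^2\le\mu^4/(2L_H^2)$, and CNM steps from then on. The following bounds are proved in Appendix~\ref{app:cubic}.

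\begin{theorem}[Worst-Case Complexity of CNM and Hyb]\label{thm:wc-cubic}
Let $h$ have $L_H$-Lipschitz Hessian, and let $\delta_0\le\Delta$. If $h$ is $\eta$-gradient dominated, then
\[
\K_{\rm CNM}(h)\le2+58\Bigl(\frac{L_H^2\Delta}{\eta^3}\Bigr)^{1/4}+3\Phi\Bigl(\frac{\eta^3}{L_H^2\varepsilon}\Bigr).
\]
If $h$ is $\mu$-strongly convex and $L$-smooth, then
\[
\K_{\rm Hyb}(h)\le45+\frac L\mu\log\Bigl(1+\frac{4L}{\mu}\cdot\frac{L_H^2\Delta}{\mu^3}\Bigr)+3\Phi\Bigl(\frac{\mu^3}{L_H^2\varepsilon}\Bigr).
\]
\end{theorem}

\begin{theorem}[Smoothed Complexity of CNM and Hyb]\label{thm:sa-cubic}
Let $f$ have $L_H$-Lipschitz Hessian, with $f(x_0)-\inf f\le\Delta$ and $\|x_0-\tilde x\|\le D$. If $f$ is convex $(\rho=0)$, or $L$-smooth and radially monotone $(\rho=1)$, then
\[
\E\bigl[\K_{\rm CNM}(f_W)\bigr]\le2+\Od\Bigl(\kappa^{3\rho/4}L_H^{1/2}\bigl(\sigma^{-3/2}\Delta^{1/4}+\sigma^{-1}D^{1/2}\bigr)+\Phi(S)\Bigr).
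\]
For $\rho=0$ the factor $\kappa^{3\rho/4}$ is $1$, and $L$-smoothness is not required. If $f$ is convex and $L$-smooth, then
\[
\E\bigl[\K_{\rm Hyb}(f_W)\bigr]\le\Od\bigl(\kappa\log(2+\kappa T)+\Phi(S)\bigr).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:Z} gives $L_H^2\Delta_\sigma/\eta_\sigma^3\le Z^6\kappa^{3\rho}T$ and $\eta_\sigma^3/(L_H^2\varepsilon)\le Z^3S$. Apply Theorem~\ref{thm:wc-cubic} to $f_W$, and use \eqref{eq:concave} to move $Z$ outside the logarithms:
\begin{align*}
\K_{\rm CNM}(f_W)&\le2+58Z^{3/2}\kappa^{3\rho/4}T^{1/4}+3Z^3\Phi(S),\\
\K_{\rm Hyb}(f_W)&\le45+Z\kappa\log(1+4Z^4\kappa T)+3\Phi(Z^3S)\\
&\le45+4Z^5\kappa\log(1+\kappa T)+3Z^3\Phi(S).
\end{align*}
Take expectations. The stated forms follow from $T^{1/4}\le L_H^{1/2}(\sigma^{-3/2}\Delta^{1/4}+\sigma^{-1}D^{1/2})$ and $45\le65\kappa\log(2+\kappa T)$.
\end{proof}

\noindent\textbf{Discussion.}
These are the three remaining smoothed bounds, from Sections~3.5--3.7 of \citet{CC26}, where $L$ is written $L_G$. Their radial bound has an outer logarithm in base $4/3$, which is a constant multiple of $\Phi(S)$.

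\section{Conclusion}

The smoothed guarantees for Wishart perturbations follow from the inequality $\lmax(A)(u^Tz)^2\le z^TAz$, applied to $W$ and $W^{-1}$ and raised to a power proportional to the dimension. This bounds the moments of $Z$, and the rest of the analysis is deterministic.

\paragraph{Outlook.}
Section~\ref{sec:results} uses the law of $W$ only through $\E[Z^5]$. It therefore applies to any random positive definite perturbation for which this moment is bounded. For orthogonally invariant laws, Lemma~\ref{lem:test} gives a way to check this from one entry of the matrix and one entry of its inverse.

\appendix

\section{Proofs}\label{app:proofs}

The two deterministic arguments below are known, and are included so that the constants can be checked. The first is the usual descent argument \citep{NW06}, as in \citet[Appendix~A]{CC26}. The second follows \citet{NP06} for CNM and \citet[Section~3.7]{CC26} for the switch.

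\subsection{Proof of Theorem~\ref{thm:wc-descent}}\label{app:descent}

The number $-g_k^Ts_k=s_k^TB_ks_k=g_k^TB_k^{-1}g_k$ is at least $a\|s_k\|^2$, and also at least $\|g_k\|^2/b\ge2\eta\delta_k/b$. The first bound and $L$-smoothness give
\[
h(x_k+\alpha s_k)\le h(x_k)+\alpha\Bigl(1-\frac{L\alpha}{2a}\Bigr)g_k^Ts_k.
\]
Thus \eqref{eq:armijo} holds whenever $0<\alpha\le2(1-\beta)a/L$. The fixed step satisfies it with $\beta=1/2$, and the Armijo step has $\alpha_k\ge\min\{1,2\tau(1-\beta)a/L\}\ge\tau(1-\beta)a/L$. In both cases $2\beta\alpha_k\ge\theta a/L$. By \eqref{eq:armijo} and the second bound,
\[
\delta_{k+1}\le\Bigl(1-\frac{2\beta\alpha_k\eta}{b}\Bigr)\delta_k\le\exp\Bigl(-\frac{\theta\eta a}{Lb}\Bigr)\delta_k.
\]
Induction on $k$ gives the result. \qed

\subsection{Proof of Theorem~\ref{thm:wc-cubic}}\label{app:cubic}

\textbf{One Step.} Write $s=s_k$ and $H=\nabla^2h(x_k)$. Stationarity of $\psi_k$ gives $g_k+Hs=-\frac{L_H}{2}\|s\|s$, and $\psi_k(s)\le\psi_k(-s)$ gives $g_k^Ts\le0$. By Taylor's theorem,
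\begin{align*}
\delta_{k+1}-\delta_k&\le\psi_k(s)=\tfrac12g_k^Ts-\tfrac{L_H}{12}\|s\|^3\le-\tfrac{L_H}{12}\|s\|^3,\\
\|g_{k+1}\|&\le\|g_k+Hs\|+\tfrac{L_H}{2}\|s\|^2=L_H\|s\|^2.
\end{align*}
Gradient domination then yields $\delta_k-\delta_{k+1}\ge(2\eta\delta_{k+1})^{3/4}/(12\sqrt{L_H})$. With $\omega=\eta^3/(2592L_H^2)$ and $u_k=(\delta_k/\omega)^{1/4}$, this reads
\begin{equation}\label{eq:rec}
u_k^4\ge u_{k+1}^4+u_{k+1}^3.
\end{equation}

\noindent\textbf{Slow Phase.} For $u\ge\frac12$ we have $(u+\frac18)^4-u^4\le\frac12(u+\frac18)^3\le\frac12(\frac54)^3u^3\le u^3$. By \eqref{eq:rec}, the sequence $(u_k)$ is nonincreasing, and $u_{k+1}\ge\frac12$ forces $u_k\ge u_{k+1}+\frac18$. Hence $u_N<\frac12$ for
\[
N=\lceil8u_0\rceil\le1+58(L_H^2\Delta/\eta^3)^{1/4}.
\]

\noindent\textbf{Fast Phase.} By \eqref{eq:rec}, $u_{k+1}\le u_k^{4/3}$, so $\delta_{N+j}/\omega\le u_{N+j}\le2^{-(4/3)^j}$. Take $j=\lceil3\Phi(\omega/\varepsilon)\rceil$. Since $(4/3)^3>2$, we have $(4/3)^j\ge\log_2(\omega/\varepsilon)$, and so $\delta_{N+j}\le\varepsilon$. As $\omega\le\eta^3/L_H^2$, this proves the bound for CNM.

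\medskip
\noindent\textbf{Hybrid Method.} During the GD steps, $L$-smoothness and Theorem~\ref{thm:wc-descent} give $\|g_k\|^2\le2L\delta_k\le2L\Delta e^{-k\mu/L}$. The switch therefore occurs within $1+\frac L\mu\log(1+4LL_H^2\Delta/\mu^4)$ steps. At that point $\delta_k\le\|g_k\|^2/(2\mu)\le\mu^3/(4L_H^2)$. By the bound for CNM with $\eta=\mu$, at most $2+58/\sqrt2+3\Phi(\mu^3/(L_H^2\varepsilon))$ further steps are needed. Finally, $3+58/\sqrt2<45$. \qed

\section{Explicit Constants}\label{app:constants}

The constant $R$ was chosen to keep the proof of Theorem~\ref{thm:moments} short. Better estimates of the scalar moments in Lemma~\ref{lem:test} give the following.

\begin{proposition}[Sharper Moment Bounds]\label{prop:sharp}
Let $n/m\le d<1$ and $K_d=\sqrt{e\,d^{-d/(1-d)}}\,/(1-d)$. Then
\begin{align*}
\E\bigl[s_{\max}(G)^qm^{-q/2}\bigr]&\le\bigl(2\sqrt{1+d}\bigr)^q &&\text{for } 0<q\le m,\\
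\E\bigl[s_{\min}(G)^{-q}m^{q/2}\bigr]&\le K_d^q &&\text{for } 0<q\le m-n.
\end{align*}
\end{proposition}

\begin{proof}
For $\ell>-\nu$, let $M_\nu(\ell)=\E[(\chi_\nu^2)^{\ell/2}]=2^{\ell/2}\Gamma(\frac{\nu+\ell}2)/\Gamma(\frac\nu2)$. For integers $\ell\ge1$,
\begin{equation}\label{eq:chi}
M_\nu(\ell)\le\Bigl(\frac{\nu+\ell}{e}\Bigr)^{\ell/2}\Bigl(1+\frac\ell\nu\Bigr)^{\nu/2}\le(\nu+\ell)^{\ell/2},
\qquad
M_1(\ell)\ge\Bigl(\frac\ell e\Bigr)^{\ell/2}.
\end{equation}
For the upper bound, combine $x^{\ell/2}\le(\ell/(et))^{\ell/2}e^{tx/2}$ with $\E[e^{t\chi_\nu^2/2}]=(1-t)^{-\nu/2}$ at $t=\ell/(\nu+\ell)$. The lower bound says that $\log M_1(\ell)\ge\frac12\int_0^\ell\log x\,dx$. This holds for $\ell=0,1$, as $M_1(0)=1$ and $M_1(1)=\sqrt{2/\pi}$. It passes from $\ell-2$ to $\ell$ because $M_1(\ell)=(\ell-1)M_1(\ell-2)$ and, by concavity, $\log(\ell-1)\ge\frac12\int_{\ell-2}^\ell\log x\,dx$.

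Lemma~\ref{lem:test} with $p=m/2$, together with \eqref{eq:entries} and \eqref{eq:chi}, gives
\[
\E\bigl[\lmax(W)^{m/2}\bigr]\le\frac{M_n(m)\,M_m(m)}{M_1(m)\,m^{m/2}}
\le\Bigl(\frac{(n+m)(4m/e)}{(m/e)\,m}\Bigr)^{m/2}\le\bigl(2\sqrt{1+d}\bigr)^m.
\]
Next let $\ell=m-n$. The Gamma formula gives $M_{\ell+1}(-\ell)=1/M_1(\ell)$, so the lemma with $p=\ell/2$ yields
\[
\E\bigl[\lmin(W)^{-\ell/2}\bigr]\le\frac{m^{\ell/2}M_n(\ell)}{M_1(\ell)^2}
\le\Bigl(e\,\frac{m^2}{\ell^2}\Bigl(\frac mn\Bigr)^{n/\ell}\Bigr)^{\ell/2}=K_{n/m}^\ell\le K_d^\ell.
\]
The last step holds because $K_d^2=e(1+y)^2(1+1/y)^y$ increases with $y=d/(1-d)$. Jensen's inequality gives the lower moments.
\end{proof}

\paragraph{Comparison.}
The dimension-free constants of \citet[Appendix~B]{CC26} are $(1+\sqrt d+c_q)^q$, with an explicit $c_q\ge1$, and $2K_d^q$. The latter is obtained for $m-n+1\ge2\max\{\sqrt n,q\}$. Since $2\sqrt{1+d}<2+\sqrt d$, Proposition~\ref{prop:sharp} lowers both constants on its stated ranges, which cover every use made of them there. Their intermediate constants, which depend on $n$ and $m$, can be smaller than ours and are not reproduced here.

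The order $m-n$ is the largest integer order for which the negative moment is finite. Indeed, $\lmin(W)^{-1}\ge(W^{-1})_{11}$, so \eqref{eq:entries} gives $\E[s_{\min}(G)^{-q}]=\infty$ for $q\ge m-n+1$.

\end{document}
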